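# Coordinate Forward-backward Splitting for Convex-nonconvex Regularized Problems: The Sharp Step Size Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent is effective for the Lasso because its step size is limited by the squared norm $\ell$ of one block of the design matrix, rather than the squared norm $L$ of the whole matrix. We ask how much of this advantage survives convex-nonconvex (CNC) regularization with nonconvexity parameter $\gamma\in(0,1)$. In cyclic order, none survives in the worst case. In random order, coordinate forward-backward splitting converges with steps of order $\ell^{\nu-1}L^{-\nu}$, where $\nu=2\arcsin\sqrt\gamma/(\pi+2\arcsin\sqrt\gamma)<1/2$. We prove that this exponent is sharp for every $\gamma$.

## I. Introduction

CNC regularization reduces the shrinkage bias of a convex penalty $\rho$ without giving up a convex objective [2], [3]. In its standard form, one minimizes

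$$h(x)=\tfrac12\|y-Ax\|^2+\lambda\rho(x)-\min_v\Big\{\lambda\rho(v)+\tfrac\gamma2\|A(x-v)\|^2\Big\}.\tag{1}$$

The choice $\rho=\|\cdot\|_1$ gives the generalized minimax concave (GMC) model, which is the Lasso when $\gamma=0$. Problem (1) is usually solved through the saddle function

$$H(x,v)=\tfrac12\|y-Ax\|^2+\lambda\rho(x)-\lambda\rho(v)-\tfrac\gamma2\|A(x-v)\|^2.\tag{2}$$

Heng, Liu, and Chi [1] study forward-backward splitting (FBS) and three other schemes for (2), all of which update every variable at once. The estimators they compare against, namely the Lasso, SCAD, and MCP, are normally computed by coordinate descent [4], [5]. The CNC penalty is not separable, but the nonsmooth part of (2) is separable whenever $\rho$ is. It is therefore natural to run FBS one block at a time and ask how large a step this permits.

Suppose that $\rho(x)=\sum_{j=1}^J\rho_j(x_j)$ and $A=[A_1,\dots,A_J]\neq0$. Put

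$$\ell=\max_j\|A_j\|_2^2,\qquad L=\|A\|_2^2,\qquad \kappa=L/\ell\in[1,J].$$

For an $n\times p$ standardized design with scalar blocks, $\kappa\ge p/n$. When $\gamma=0$, random coordinate descent converges with step $1/\ell$ [6], [7]. When $\gamma>0$, the general theory of random block updates [8] allows the same step as full FBS, which is of order $1/L$. Our answer lies between these two and is governed by

$$\theta=\arcsin\sqrt\gamma,\qquad \alpha=\frac{2\theta}{\pi},\qquad \nu=\frac{\alpha}{1+\alpha}.\tag{3}$$

We obtain three results.

1. With cyclic updates, steps above a constant multiple of $1/(\gamma L)$ can be unstable, even for GMC with four observations.
2. With random updates, steps up to $c_\gamma\kappa^{-\nu}/\ell$ give global convergence and an $O(1/k)$ rate. This enlarges the known range by a factor of order $\kappa^{1-\nu}\ge\sqrt\kappa$.
3. For no $\gamma\in(0,1)$ can $\nu$ be decreased. With a smaller exponent, the error can grow superpolynomially in $J$ within $J$ updates.

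**Remark 1.** Coordinate methods for general monotone problems use extrapolation or variance reduction [9]–[11]. Their constants measure the response of a block of the operator to a change in all variables. When the $A_j$ are equal, for instance, the bounds in [9], [10] do not improve on full updates, whereas ours gains a factor of order $J^{1-\nu}$ in the step.

**Remark 2.** Primal-dual coordinate methods [12], [13] obtain blockwise constants by maintaining a dual vector and extrapolating. Our results concern the unmodified iteration. We do not claim a lower bound for all algorithms.

**Remark 3.** The convergence proof adapts the multiplier method of Zames and Falb [14], used in optimization in [15], and a continuation argument of Datko [16]. Exponents determined by a sector angle also occur for Krylov methods [17]. To our knowledge, they have not appeared as stability thresholds for coordinate updates.

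**Organization.** Section II sets up the problem and the algorithm. Section III states the results, and Section IV discusses their limits. The appendix contains all proofs.

## II. Coordinate Splitting for CNC

### A. Concepts from Convex Analysis

For a closed proper convex function $\phi$ with conjugate $\phi^*$, the *Fenchel–Young gap* is

$$D(z,\xi)=\phi(z)+\phi^*(\xi)-\langle z,\xi\rangle.$$

It is nonnegative, convex in each argument, and zero exactly when $\xi\in\partial\phi(z)$. A real matrix $P$ is *$\theta$-sectorial* if $|\operatorname{Im}z^*Pz|\le\tan\theta\operatorname{Re}z^*Pz$ for every complex vector $z$.

### B. The Sector of the CNC Operator

Throughout, $0<\gamma<1$, the $\rho_j$ are real-valued and convex, and $H$ has a saddle point. Write $z=(x,v)$ and $t=\tan\theta=\sqrt{\gamma/(1-\gamma)}$. As in [1], the saddle points are the solutions of

$$0\in Pz-\begin{bmatrix}A^\top y\\0\end{bmatrix}+\lambda\begin{bmatrix}\partial\rho(x)\\\partial\rho(v)\end{bmatrix},\qquad P=\begin{bmatrix}1-\gamma&\gamma\\-\gamma&\gamma\end{bmatrix}\otimes A^\top A.\tag{4}$$

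**Proposition II.1.** *Let $S$ and $N$ be the symmetric and skew parts of $P$. Then $|z^*Nz'|\le t\,(z^*Sz)^{1/2}(z'^*Sz')^{1/2}$ for all complex $z,z'$. In particular, $P$ is $\theta$-sectorial.*

### C. The Algorithm

**Algorithm 1 (Coordinate FBS).** Given $z^0$ and $\mu>0$, at each iteration choose a block $j$ and simultaneously set

$$\begin{aligned}x_j&\leftarrow\operatorname{prox}_{\mu\lambda\rho_j}\big(x_j-\mu A_j^\top((1-\gamma)Ax+\gamma Av-y)\big),\\ v_j&\leftarrow\operatorname{prox}_{\mu\lambda\rho_j}\big(v_j-\mu\gamma A_j^\top(Av-Ax)\big).\end{aligned}$$

If $Ax$ and $Av$ are stored, an epoch of $J$ updates costs about as much as one FBS iteration. *Random order* means that the blocks are drawn independently and uniformly. We measure the initial error relative to a saddle point $z^\star$ by

$$\Delta_0=\ell\|z^0-z^\star\|^2+H(x^0,v^\star)-H(x^\star,v^0).$$

## III. Admissible Step Sizes

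### A. Cyclic Order

**Proposition III.1.** *Let $p\ge8$ be even and $16/(\gamma p)<\mu\le2$. There is a GMC problem with a $4\times p$ design and unit columns that has a Lyapunov unstable saddle point under cyclic Algorithm 1.*

In these examples $L$ is arbitrarily close to $p/2$. Thus no fixed damping of the Lasso step is safe, however small $\gamma$ is.

### B. Random Order

**Theorem III.1.** *There are constants $c_\gamma,C_\gamma>0$, depending only on $\gamma$, with the following property. If $0<\mu\le c_\gamma\kappa^{-\nu}/\ell$, then Algorithm 1 in random order converges almost surely to a saddle point from every $z^0$. Moreover, for every saddle point $z^\star$,*

$$\sum_{k\ge0}\mathbb E\Big[h(x^k)-h(x^\star)+\|A(x^k-x^\star)\|^2\Big]\le\frac{C_\gamma J\Delta_0}{\mu\ell}.\tag{5}$$

At the largest allowed step, the average of the iterates over $T$ epochs therefore has expected objective error $O(\kappa^\nu\Delta_0/T)$.

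**Theorem III.2.** *Fix $\gamma$ and $\epsilon>0$. There is $\epsilon'>0$ such that, for all large $J$ and every $\mu\in[J^{-\nu+\epsilon},2]$, some problem (1) with $\ell=1$ and $L=J$ has a saddle point $z^\star$ with the following properties under random order.*

1. *Every neighborhood of $z^\star$ contains a point $z^0\ne z^\star$ from which, with probability at least $1-1/J$,*
$$\max_{k\le J}\|A(x^k-x^\star)\|^2\ge\exp(J^{\epsilon'})\,\Delta_0.$$
2. *The ratio $\sup_k\mathbb E\|A(x^k-x^\star)\|^2/\Delta_0$ is unbounded as $z^0\to z^\star$. In particular, (5) fails for every constant.*

Some values of the critical exponent are listed below. The experiments in [1] use $\gamma=0.8$.

| $\gamma$ | $\to0$ | $1/4$ | $1/2$ | $3/4$ | $0.8$ | $\to1$ |
|---|---|---|---|---|---|---|
| $\nu$ | $0$ | $1/4$ | $1/3$ | $2/5$ | $0.413$ | $1/2$ |

## IV. Discussion

Randomization lets CNC problems retain a factor $\kappa^{1-\nu}$ of the factor $\kappa$ that coordinate descent gains for the Lasso. Theorem III.1 covers GMC, group GMC, and the sparse group model of [1], with groups as blocks.

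Two questions remain open. First, Theorem III.2 uses specially constructed block regularizers, so a larger random-order step may be safe for the $\ell_1$-norm itself. Second, we have not optimized $c_\gamma$, and our value tends to zero as $\gamma\to1$. A practical implementation would benefit from a sharper constant or an adaptive rule.

## Appendix

Symbols introduced in a subsection are local to it.

### A. Proof of Proposition II.1

We have

$$z^*Sz=(1-\gamma)\|Ax\|^2+\gamma\|Av\|^2,\qquad z^*Nz'=\gamma\big((Ax)^*Av'-(Av)^*Ax'\big).$$

Since $\gamma=t\sqrt{\gamma(1-\gamma)}$, the inequality follows from Cauchy–Schwarz. Taking $z'=z$ gives the sector property. ∎

### B. Proof of Theorem III.1

Translate $z^\star$ to $0$ and multiply $P,S,N$ by $\mu$. Put $\tau=\mu\ell$ and $|z|^2=\langle z,Sz\rangle$. Then $|z|^2\le\mu L\|z\|^2$, and $|z|^2\le\tau\|z\|^2$ if $z$ is supported on one block. The letter $C$ denotes constants depending only on $\gamma$.

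Let $\phi$ be $\mu\lambda(\rho(x)+\rho(v))$ minus its supporting affine function at $z^\star$ given by (4). It is block separable, $\phi\ge\phi(0)=0$, and

$$\mu\big(H(x,v^\star)-H(x^\star,v)\big)=\phi(z)+\tfrac12|z|^2.\tag{6}$$

Define

$$\hat z^k=\operatorname{prox}_\phi(z^k-Pz^k),\qquad d^k=\hat z^k-z^k,\qquad \xi^k=-Pz^k-d^k\in\partial\phi(\hat z^k).$$

The increment $s^k=z^{k+1}-z^k$ is a random block of $d^k$. Conditionally on the past, $\mathbb E_ks^k=d^k/J$ and $\mathbb E_k\|s^k\|^2=\|d^k\|^2/J$. Since $\langle\hat z^k,\xi^k\rangle\ge\phi(\hat z^k)$,

$$J\big(\mathbb E_k\|z^{k+1}\|^2-\|z^k\|^2\big)\le-\|d^k\|^2-2|z^k|^2-2\phi(\hat z^k)-2\langle d^k,Pz^k\rangle.\tag{7}$$

The task is to control the last term.

Let $V(z)=\|z\|^2+\phi(z)$. Call $\varrho\in(0,1)$ *admissible* if $\sum_k\varrho^k\mathbb EV(z^k)$ is bounded by a multiple of $V(z^0)$, uniformly in $z^0$. Fix such a $\varrho$ for now. For random sequences, write

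$$(a,a')=\sum_{k\ge0}\varrho^{k+1}\mathbb E\langle a^k,a'^k\rangle,\qquad \|a\|_\varrho^2=(a,a),\qquad |a|_\varrho^2=(a,Sa).$$

We repeatedly use that the partial sums of $\sum_k\varrho^{k+1}(a_k-a_{k+1})$ are at most $a_0$ when all $a_k\ge0$.

For $b\in[0,1]$, define the moving average $\bar a^k=(1-b)\bar a^{k-1}+ba^k$ with $\bar a^{-1}=0$, and put $T_ba^k=a^k-\bar a^{k-1}$. Thus $T_0$ is the identity. Finally, set

$$\phi_0=\phi(z^0),\qquad \mathcal B_b=(s,PT_bz),\qquad \mathcal N=|z^0|^2+|s|_\varrho^2\le|z^0|^2+\frac\tau J\|d\|_\varrho^2.\tag{8}$$

**Lemma B.1.** *For $0<b\le1$, we have $\frac1{2J}\|T_bd\|_\varrho^2+\mathcal B_b\le\phi_0/(bJ)$.*

*Proof.* Let $W_k=D(z^k,\bar\xi^{k-1})$, so that $W_0=\phi_0$. Put $c=1-(1-b)(1-1/J)\ge\max\{b,1/J\}$. Separability, convexity in the second argument, and $D(\hat z^k,\xi^k)=0$ give

$$\begin{aligned}\mathbb E_kW_{k+1}&=(1-\tfrac1J)D(z^k,\bar\xi^k)+\tfrac1JD(\hat z^k,\bar\xi^k)\\&\le(1-c)W_k+cD(z^k,\xi^k)+cD(\hat z^k,\bar\xi^{k-1})\\&=W_k+c\langle d^k,T_b\xi^k\rangle.\end{aligned}$$

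Hence $(d,T_b\xi)\ge-\phi_0/b$, that is, $(d,T_bd)+J\mathcal B_b\le\phi_0/b$. Summing the identity

$$2b\langle d^k,T_bd^k\rangle=\|\bar d^k\|^2-\|\bar d^{k-1}\|^2+b(2-b)\|T_bd^k\|^2$$

shows that $(d,T_bd)\ge\frac12\|T_bd\|_\varrho^2$. ∎

**Lemma B.2.** *If $16t^2\mu L/J\le b\le1$, then $b|T_bz|_\varrho^2+|\mathcal B_b|\le C(\mathcal N+\phi_0/(bJ))$.*

*Proof.* The sequence $Z=T_bz$ satisfies $Z^0=z^0$ and $Z^{k+1}=(1-b)Z^k+s^k$. Therefore

$$\langle s^k,SZ^k\rangle=b|Z^k|^2+\tfrac12\big(|Z^{k+1}|^2-|Z^k|^2\big)-\tfrac12|s^k-bZ^k|^2.$$

Using $|s-bZ|^2\le3|s|^2+\frac32b|Z|^2$, we obtain $(s,SZ)\ge\frac b4|Z|_\varrho^2-\frac32\mathcal N$.

For the skew part, write $Z^k=\bar d^{k-1}/(bJ)+R^k$, where

$$R^k=(1-b)^kz^0+\sum_{0\le i<k}(1-b)^{k-1-i}(s^i-d^i/J).$$

Orthogonality of martingale differences gives $|R|_\varrho^2\le\mathcal N/b$. Now $d/J=T_bd/J+bZ-bR$ and $\langle Z^k,NZ^k\rangle=0$. By Proposition II.1 and Young's inequality,

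$$|(s,NZ)|\le t|Z|_\varrho\Big(\frac{\sqrt{\mu L}}J\|T_bd\|_\varrho+\sqrt{b\mathcal N}\Big)\le\frac b8|Z|_\varrho^2+\frac1{4J}\|T_bd\|_\varrho^2+4t^2\mathcal N.$$

Thus $\mathcal B_b\ge\frac b8|Z|_\varrho^2-\frac1{4J}\|T_bd\|_\varrho^2-C\mathcal N$. Eliminating $\|T_bd\|_\varrho^2$ with Lemma B.1 yields

$$\tfrac b4|Z|_\varrho^2-\mathcal B_b\le\phi_0/(bJ)+C\mathcal N.$$

Together with $\mathcal B_b\le\phi_0/(bJ)$, this proves the claim. ∎

The exponent $\alpha$ enters through the next inequality.

**Lemma B.3.** *If $\operatorname{Re}\sigma>0$, $|\arg w|\le\theta$, and $0<\beta_1\le\beta_0$, then*

$$\operatorname{Re}\bigg\{w\bigg[\frac{\beta_1^\alpha}\sigma+\int_{\beta_1}^{\beta_0}\frac{\alpha\beta^{\alpha-1}}{\sigma+\beta}\,d\beta-\frac{\beta_0^\alpha}{\sigma+\beta_0}\bigg]\bigg\}\ge-C\operatorname{Re}w\,\bigg[\frac{\beta_1^{1+\alpha}}{|\sigma|^2}+\frac{\beta_0^{1+\alpha}}{|\sigma+\beta_0|^2}\bigg].$$

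*Proof.* Note that $|w|\le\operatorname{Re}w/\cos\theta$. The bracket on the left is within $\beta_1^{1+\alpha}/|\sigma|^2$ of

$$\Lambda=\int_0^{\beta_0}\alpha\beta^{\alpha-1}\Big(\frac1{\sigma+\beta}-\frac1{\sigma+\beta_0}\Big)d\beta.$$

If $|\sigma|\ge\beta_0$, then $|\Lambda|\le2\beta_0^{1+\alpha}/|\sigma+\beta_0|^2$. Otherwise $|\sigma+\beta_0|\le2\beta_0$, and $\Lambda$ is within $\beta_0^{\alpha-1}/(1-\alpha)$ of

$$\int_0^\infty\frac{\alpha\beta^{\alpha-1}}{\sigma+\beta}\,d\beta=\frac{\pi\alpha}{\sin\pi\alpha}\,\sigma^{\alpha-1}.$$

Since $|\arg\sigma^{\alpha-1}|\le\pi/2-\theta$, we have $\operatorname{Re}(w\sigma^{\alpha-1})\ge0$. ∎

We can now prove the theorem.

*The discounted estimate.* Put $s^{-1}=z^0$ and $\tilde s(\zeta)=\sum_{k\ge-1}s^k\zeta^{-k-1}$ on the circle $|\zeta|=\varrho^{-1/2}$. The corresponding transform of $T_bz$ is $\tilde s/(\zeta-1+b)$. Let

$$w=\tilde s^*P\tilde s,\qquad \sigma=\frac{\zeta-1}{\zeta+1},\qquad \beta=\frac b{2-b}.$$

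Then $\operatorname{Re}\sigma>0$ and

$$\frac1{\sigma+\beta}=\frac{2-b}2+\frac{(2-b)^2}{2(\zeta-1+b)}.$$

Writing $\oint$ for the average over the circle, Parseval's identity gives

$$\mathbb E\oint\operatorname{Re}\frac w{\sigma+\beta}=\frac{2-b}2\mathcal N+\frac{(2-b)^2}2\mathcal B_b,\qquad \mathbb E\oint\frac{\operatorname{Re}w}{|\sigma+\beta|^2}\le2\mathcal N+8|T_bz|_\varrho^2.$$

Let $\beta_0$ correspond to $b_0=\max\{1,16t^2\mu L\}/J$. For small $c_\gamma$ we have $b_0\le1$, because $\mu L\le\tau J$. Let $\beta_1=\varepsilon/J$ with $\varepsilon\le1/2$. Average Lemma B.3, using Lemma B.1 inside the integral and Lemma B.2 at $\beta_0$. Division by $\beta_1^\alpha$ gives

$$-2\mathcal B_0\le C\Big[\frac\varepsilon J|z|_\varrho^2+\Big(\frac{\max\{1,\mu L\}}\varepsilon\Big)^\alpha\mathcal N+\frac{\phi_0}\varepsilon\Big].\tag{9}$$

Fix $\varepsilon$ so that $C\varepsilon\le1$. The step size condition implies $\tau\le c_\gamma$ and $\tau(\mu L)^\alpha=\tau^{1+\alpha}\kappa^\alpha\le c_\gamma^{1+\alpha}$. For small $c_\gamma$, the coefficient of $\mathcal N$ in (9) is therefore at most $1/(2\tau)$. Summing (7) and applying (6), (8), and (9), we obtain

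$$\frac1J\Big(\tfrac12\|d\|_\varrho^2+|z|_\varrho^2+2\sum_k\varrho^{k+1}\mathbb E\phi(\hat z^k)\Big)\le\|z^0\|^2+C\phi_0+\frac{|z^0|^2}{2\tau}\le\frac{C\Delta_0}\ell.\tag{10}$$

*Removing the discount.* Here $C'$ may depend on the problem and on $\mu$, but not on $\varrho$ or $z^0$. By (7) and separability,

$$\mathbb E_kV(z^{k+1})\le V(z^k)+C'(\|d^k\|^2+|z^k|^2).$$

Since $\|d^k\|+|z^k|\le C'\|z^k\|$, small $\varrho$ are admissible. With (10), the same inequality gives $\sum_k\varrho^k\mathbb EV(z^k)\le C'V(z^0)/(1-\varrho)$ for every admissible $\varrho$.

Suppose the supremum $\varrho_*$ of the admissible values is less than one. By monotone convergence, $\Psi(z^0)=\sum_k\varrho_*^k\mathbb EV(z^k)$ satisfies $V\le\Psi\le MV$ for some $M>1$. The Markov property gives

$$\varrho_*\mathbb E\Psi(z^1)=\Psi(z^0)-V(z^0)\le(1-1/M)\Psi(z^0).$$

Iterating shows that some $\varrho>\varrho_*$ is admissible, a contradiction. Hence (10) holds for all $\varrho<1$, and so for $\varrho=1$.

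*Conclusion.* Expanding $H$ about the saddle point and maximizing over $v$ gives

$$\mu\big(h(x^k)-h(x^\star)\big)\le\phi(z^k)+\tfrac\mu2\|A(x^k-x^\star)\|^2.$$

Also, $\mu(1-\gamma)\|A(x^k-x^\star)\|^2\le|z^k|^2$, and separability gives $\sum_k\mathbb E\phi(z^k)\le J\phi_0+\sum_k\mathbb E\phi(\hat z^k)$. Thus (10) implies (5).

Finally, we use [8, Proposition 2.3]. It states that a random sequence converges almost surely to a point of a nonempty closed set $F$ under two conditions: its cluster points lie in $F$ almost surely, and for each $z^\star\in F$ one has $\mathbb E_k\|z^{k+1}-z^\star\|^2\le\|z^k-z^\star\|^2+\eta_k$ with adapted, almost surely summable $\eta_k\ge0$. Take $F$ to be the set of saddle points. The first condition holds because $d^k\to0$ almost surely. The second follows from (7) and (10). ∎

### C. Proof of Theorem III.2

The construction turns sampling noise into a clock. Each draw of a rare block starts a fixed sequence of operations in the other blocks. These operations advance the state along a long chain of directions, and this motion increases the size of the next rare update.

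#### 1) A model problem

Let $\mathcal H$ be a finite-dimensional complex Hilbert space, regarded as a real space with $\langle a,b\rangle=\operatorname{Re}a^*b$. Put $K=1+\mathrm it$ and $[a,b]=\langle a,Kb\rangle$. Let the functions $\varphi_j\ge0$ be closed, convex, zero at $0$, and positively homogeneous of degree two. Consider the random block iteration

$$w_j\leftarrow\operatorname{prox}_{\varphi_j}(w_j-\mu_jKU),\qquad U=\sum_{j=1}^Jw_j.\tag{11}$$

**Lemma C.1.** *Let $\mu\le2$ and $J^{-3}\le\mu_j\le\mu\min\{\gamma,1-\gamma\}$. There is a problem (1) with $\ell=1$, $L=J$, and a saddle point $z^\star$ with the following property. Fix a horizon $k_0$ and a start $w^0$ with all $\varphi_j(w_j^0)=0$. For every small $\varsigma>0$, some $z^0$ with $\Delta_0=O(J^3)\varsigma^2\|w^0\|^2$ satisfies $\|A(x^k-x^\star)\|=\varsigma\|U^k\|$ for $k\le k_0$ on every sample path.*

*Proof.* Choose $a_j,b_j\ge0$ with $1+a_j^2=\mu(1-\gamma)/\mu_j$ and $1+b_j^2=\mu\gamma/\mu_j$. For $\|w\|\le1$, set

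$$f_j(w,a_jw)=\frac{1+a_j^2}\mu\varphi_j(w),\qquad g_j(w,b_jw)=\frac{1+b_j^2}\mu\varphi_j(-\mathrm iw),$$

and let both functions be $+\infty$ elsewhere on $\mathcal H^2$. Their conjugates are continuous and vanish at $0$.

Take block space $\mathbb R\times\mathcal H^2$, with $A_j(r,w,w')=(r,w)$, $\lambda=1$, and $y=(J+2,0)$. Define $\rho_j$ by

$$\rho_j^*(r,\xi)=\max\{r-\gamma J-1+f_j^*(\xi),\ g_j^*(\xi)\}$$

on a large ball about the origin, with $\rho_j^*=+\infty$ outside it. Then $\rho_j$ is real-valued and coercive. For small $\xi$,

$$\partial\rho_j^*(\gamma J+2,\xi)=\{1\}\times\partial f_j^*(\xi),\qquad \partial\rho_j^*(\gamma J,\xi)=\{0\}\times\partial g_j^*(\xi).$$

It follows that $x_j^\star=(1,0,0)$, $v_j^\star=0$ solves (4). It also follows that, near this point, Algorithm 1 preserves first coordinates equal to $1$ and $0$, and applies $\operatorname{prox}_{\mu f_j}$ and $\operatorname{prox}_{\mu g_j}$ to the remaining coordinates.

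Now let $x_j=(1,w_j,a_jw_j)$ and $v_j=(0,w_j',b_jw_j')$, where $w_j'=\mathrm iw_j/t$. With $U'=\mathrm iU/t$,

$$(1-\gamma)U+\gamma U'=(1-\gamma)KU,\qquad \gamma(U'-U)=\gamma KU'.$$

By homogeneity, both updates reduce to (11) and preserve $w_j'=\mathrm iw_j/t$. Start from $\varsigma w^0$. For small $\varsigma$, the finitely many paths of length $k_0$ remain in the required neighborhood. The bound on $\Delta_0$ follows from (6), in which $\phi(z^0)=0$. ∎

#### 2) The construction

Fix $0<\epsilon_0<\min\{\epsilon,\alpha\}/16$ and put

$$\delta=J^{-\epsilon_0},\qquad \mu_0=(\delta^{-8}J^{-\alpha})^{1/(1+\alpha)},\qquad \eta=\delta\mu_0,\qquad m=\lceil\delta^5\mu_0J\rceil,$$

$$\chi=\sqrt{\gamma(\delta m)^\alpha/m},\qquad s=\eta\chi,\qquad g=s\chi.$$

Asymptotic notation refers to $J\to\infty$, with $\gamma$ and $\epsilon_0$ fixed. We have $\mu_0=o(\mu)$, $\chi\to0$, and

$$\mu_0\le J^{-\nu/2},\qquad \mu_0J\ge\delta^{-8},\qquad gm\ge\gamma\delta^7\mu_0^{1+\alpha}J^\alpha=\gamma/\delta.\tag{12}$$

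In particular, $1/J\le1/m\le g=o(1)$.

**Lemma C.2.** *There are vectors $f$ and $n_l$, $l\in\mathbb Z_m$, in a complex space $\mathcal H_1$ such that*

$$[f,f]=1,\qquad [f,n_l]=\chi,\qquad [n_l,f]=0,\qquad [n_l,n_{l'}]=T(l'-l),$$

*where $0\le T(k)\le2e^{-k/(\delta m)}$ for $0\le k<m$.*

*Proof.* Write $(1-w)^{-\alpha}=\sum_ic_iw^i$, so that $0<c_i\le1$. Put $\varrho=1-1/(\delta m)$ and $T(k)=\sum_{i\equiv k\ (\mathrm{mod}\ m)}c_i\varrho^i$. This satisfies the stated bound.

Let $R$ be the prescribed matrix of brackets. In the Fourier basis, $R$ is a direct sum of scalars $(1-\varrho e^{2\pi\mathrm ik/m})^{-\alpha}$, whose arguments lie in $[-\theta,\theta]$, and one block congruent to $\left[\begin{smallmatrix}1&\sin\theta\\0&1\end{smallmatrix}\right]$. Hence $R$ is $\theta$-sectorial.

If $R_s$ and $R_a$ are its symmetric and skew parts, then $G=R_s-\mathrm iR_a/t$ is positive semidefinite and $\operatorname{Re}(KG)=R$. Take vectors with Gram matrix $G$. ∎

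Let $\mathcal H=\mathbb Ce\oplus\mathbb C^m\oplus\mathbb C^m\oplus\mathcal H_1$, with $\|e\|=1$. The *level* of $U$ is $\sigma=s[f,U]$. We denote the first three components of $U/\sigma$ by $\omega e$, $c$, and $u$, and call $\omega$ the *clock*, $c$ the *counter*, and $u$ the *workspace*. Put $X=(c,u)$. Both $\omega$ and $c$ will always be real.

Let $\mathbf 1_l$ be the standard basis of $\mathbb R^m$ and $\Sigma$ the probability simplex. We index sites by integers, read modulo $m$. Choose the following constants, independently of $J$ and in this order.

- Let $C_0=\lceil8/\epsilon_0\rceil$, $N=3C_0+1$, and $C_1=15C_0(N+1)$.
- Let $\psi_l(l')=((2N+2)^2-(l-l'-2)^2)_+$, using the representative of $l-l'$ nearest zero. Write $\|\psi\|$ for the common norm of these vectors.
- Choose $\varepsilon>0$ with $C_0\varepsilon^2\|\psi\|\le1/10$.
- Choose an integer $q$ with $\Gamma:=|K|^q\varepsilon/(1+\varepsilon^2)\ge4(10+7\|\psi\|^2+C_1)$.

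Put $Q=q+6$, $\zeta=(\bar K/|K|)^q$, and $r_0=\frac12\cos\theta$. A last constant $\Theta\ge12$ is chosen below.

An *atom* of phase $p\in\{1,\dots,Q\}$, with body $a'$ and price $b$, is the vector

$$a=-pe+a'+\big(\Theta p(p-1)/2+b\big)sf.$$

Its *score* is $-[a,U]/\sigma$. The best score in phase $p$ is

$$M_p=p\omega-\Theta p(p-1)/2+G_p,\qquad G_p=\max_{(a',b)}\big(-[a',U]/\sigma-b\big).$$

The bodies and prices are as follows.

*Phase 1 (idle).* The only body and price are zero.

*Phase 2 (write).* The bodies are $\frac{12}\Theta\big((\mathbf 1_l,-\zeta\psi_l)+n_l\big)$ for $l\in\mathbb Z_m$, with price zero.

*Phases $p\ge3$ (relax).* Each is specified by a real subspace $V\subset\mathbb C^m\oplus\mathbb C^m$ with $V\perp\mathrm iV$ and a compact convex set $\mathcal C\subset V$. The bodies are $-v$ for $v\in V$ with $\|v\|\le r_0$, and the price is $\max_{\mathcal C}\langle v,\cdot\rangle$. With $Y=\Pi_VKX$, we have $G_p=r_0\operatorname{dist}(Y,\mathcal C)$.

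Moving $X$ by a vector of $V$ moves $Y$ by the same vector. Thus the subgradient flow of $G_p$ in $Y$ moves $X$ along a segment, at speed $r_0$, to $X+\Pi_{\mathcal C}Y-Y$. The table specifies these phases and their effects when completed in descending order.

| Phase | $V$ | $\mathcal C$ | Effect |
|---|---|---|---|
| $Q$ | $\mathbb R^m\oplus0$ | $\Sigma\oplus0$ | $c\mapsto\Pi_\Sigma c$ |
| $Q-1$ | $0\oplus\mathbb R^m$ | $\{0\}$ | $u$ enters $\mathrm iK^{-1}\mathbb R^m$ |
| $Q-2$ | $0\oplus\mathrm iK^{-1}\mathbb R^m$ | $\{0\}$ | $u\mapsto0$ |
| $Q-3$ | $\{(\varepsilon w,-w):w\in\mathbb R^m\}$ | $\{0\}$ | $(c,0)\mapsto(c,\varepsilon c)/(1+\varepsilon^2)$ |
| $Q-4-k$, $0\le k<q$ | $0\oplus\mathrm i\bar K^k\mathbb R^m$ | $\{0\}$ | $u\mapsto\bar Ku$ |

Together these phases produce $u=\zeta\Gamma\,\Pi_\Sigma c$, where $c$ is the initial counter.

A whole or partial relaxation multiplies $\|X\|+1$ by at most $1+|K|$. A write that adds total weight at most $7$ to the counter moves $X$ by at most $7(1+\|\psi\|)$. Starting from $\|c\|\le9$ and $\|u\|\le2\Gamma$, any $C_0Q$ such operations therefore keep $X$ in a ball independent of $\Theta$. On this ball, $|G_p|\le C_2-1$ for a constant $C_2$ independent of $\Theta$, provided that

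$$0\le\min_l[n_l,U]/\sigma\le C_1.\tag{13}$$

Choose $\Theta\ge\max\{30C_2,\,2QC_2/r_0^2\}$ large enough that the write bodies have norm at most $r_0$. Put $B=Q\Theta+3$.

There are three kinds of blocks.

- One *anchor* starts at $U^0=f/s+(\mathbf 1_0,0)$. Its step is $J^{-3}$, and its $\varphi_j$ is the indicator of $\mathbb RU^0$.
- There are $\lceil\delta\eta J\rceil$ *kickers*. Their $\varphi_j$ is the indicator of the real line through $e-(Bs/\mu_0)f$. A draw of a kicker is a *kick*.
- The rest are *workers*, with $\varphi_j^*(\xi)=\frac\delta2(\max_a\langle a,\xi\rangle)_+^2$, where $a$ ranges over all atoms.

Kickers and workers start at zero and have step $\mu_0$. When a worker is drawn, its content $w_j$ is removed and replaced by a *deposit* $\hat w_j\in\partial\varphi_j^*(\xi)$, where $\xi=-\mu_0KU+w_j-\hat w_j$. The deposit is a nonnegative combination of atoms maximizing $\langle a,\xi\rangle$. Its total coefficient, or *mass*, is

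$$\delta\big(\max_a\langle a,\xi\rangle\big)_+.\tag{14}$$

#### 3) Analysis

Let $W_0=\lceil\delta^{-1/2}/\eta\rceil$ and $W=\lceil\delta^{-2}/\eta\rceil$. Divide time into *rounds*. A round ends as soon as it contains a kick and its last $W_0$ draws contain none. Let $\sigma_r$ be the level at the start of round $r$, so that $\sigma_0=1$. Call round $r$ *good* if:

- it has at most $C_0$ kicks and at most $W$ draws;
- at most $1/\mu_0$ draws repeat a block already drawn in the round;
- the workers drawn held total mass at most $\delta\sigma_r$ at its start.

**Lemma C.3.** *Let $J$ be large and suppose rounds $0,\dots,r-1$ are good. Then round $r$ is good with conditional probability $1-O(J^{-4})$, and there are integers $F_0,\dots,F_r$ such that the following hold, uniformly in $r$.*

(a) *At the start of round $r$, we have $|\omega|\le1$, $\|c\|\le9$, and $\|u\|\le2\Gamma$, and $\Pi_\Sigma c$ is supported on $\{F_r,F_r+1\}$.*

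(b) *For $r'<r$, we have $\sigma_{r'+1}\ge(1+g)\sigma_{r'}$ and $2\le F_{r'+1}-F_{r'}\le N$.*

(c) *The deposits in round $r'<r$ have mass $O(\eta)\sigma_{r'}$ each and $O(1)\sigma_{r'}$ in total. They put total coefficient at most $7C_0\sigma_{r'}$ on the $n_l$, all at sites in $[F_{r'},F_{r'}+N]$.*

*Proof.* Properties (a)–(c) hold for $r=0$ with $F_0=0$. Assume them for $r$.

*Step 1: the round is likely to be good.* A kick is followed by another within $W_0$ draws with probability $O(\delta^{1/2})$. More than $C_0$ kicks thus have probability $O(\delta^{C_0/2})=O(J^{-4})$. The first kick arrives within $W/2$ draws except with probability $e^{-\Omega(1/\delta)}$, and $C_0W_0\le W/2$.

By (b) and (c), the workers hold total mass $O(\sigma_r/g)$. The initial masses met in $W$ draws are independent, are each $O(\eta)\sigma_r$, and have total mean $O(W/(Jg))\sigma_r=O(\delta^2)\sigma_r$. The number of repeats is dominated by a binomial variable with mean $W^2/J=o(1/\mu_0)$. Chernoff's bound shows that the last two requirements fail with probability $e^{-\Omega(1/\mu_0)}$.

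From now on assume that the round is good. We normalize all components and masses by $\sigma_r$. We argue up to the first violation, if any, of

$$|G_p|\le C_2\ \text{ for all }p,\qquad |\sigma/\sigma_r-1|\le\sqrt g.\tag{15}$$

The change of normalization affects scores by $o(1)$. The steps below recover (15) with more room than a single draw can consume, so no violation occurs.

*Step 2: individual updates.* Atoms have bounded norm. Suppose $\omega$ is bounded. By (14), a deposit has mass

$$\eta\big((\max_pM_p)_++o(1)\big)+O(\delta)(\text{old mass}+\text{new mass}).$$

This preserves the bound $O(\eta)$ in (c), with the same constant. The mass is therefore $\eta((\max_pM_p)_++o(1))$, and only atoms with score within $o(1)$ of the best are used.

A kick adds $(B+o(1))(e-(Bs/\mu_0)f)$ to the normalized state. An anchor draw changes $X$ and the level by $O(J^{-3})$, and there are at most $W\le J$ such draws. All removals in the round have total mass $O(\delta)$.

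Each unit of deposited mass lowers $\omega$ by at least one, and nonzero deposits require $\omega\ge-o(1)$. Hence $\omega$ indeed stays in $[-2,C_0B+2]$, and the total deposited mass is $O(1)$.

While $\omega\ge1/2$, each worker draw lowers it by at least $\eta/4$, apart from removals. After the last kick, $\omega$ thus reaches $1/2$ within $O(1/\eta)=o(W_0)$ draws. It ends the round in $[-1,1]$.

*Step 3: the phases run in order.* Put

$$D_p=M_{p+1}-M_p=\omega-p\Theta+G_{p+1}-G_p.$$

By (15), $D_{p-1}-D_p\ge1$. One unit of mass changes each $G_p$ by at most $|K|r_0^2\le1/4$. Between kicks, every $D_p$ therefore decreases by at least $1/2$ per unit mass, up to a total error $o(1)$. An atom of phase $p$ is used only when $D_p\le o(1)$ and $D_{p-1}\ge-o(1)$, omitting indices that do not exist.

Before the first kick, only phase 1 is used. Each kick raises $\omega$ above $Q\Theta$. The phases then run in the order $Q,Q-1,\dots,1$, with overlaps of mass $o(1)$, unless another kick restarts the sequence. The sequence after the last kick is completed.

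The switch from phase $p+1$ to phase $p$ occurs when $|\omega-p\Theta|\le2C_2+o(1)$. A completed relaxation phase thus receives mass at least $\Theta/(2Q)\ge C_2/r_0^2$, enough to reach its target. A write adds total weight at most $7$ to the counter and to the $n_l$. A completed write adds at least $5$.

The relaxations follow the flows in the table up to $o(1)$. To see this, discard the $o(1)$ perturbations and interpolate linearly in mass. The resulting path $Y$ has velocity $-v$, where $v$ is an $o(1)$-subgradient of the Lipschitz convex function $G_p$. If $\tilde Y$ is the exact flow, the two subgradient inequalities show that the derivative of $\|Y-\tilde Y\|^2$ is at most $o(1)$. Both the total mass and the number of phases are bounded.

*Step 4: old writes are harmless.* Workers hold nonnegative coefficients on the $n_l$, and $[n_l,f]=0$. Hence $[n_l,U]\ge0$ for all $l$. As long as the writes of the present round lie in $[F_r,F_r+N]$, we claim that

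$$[n_l,U]/\sigma_r\le C_1\qquad\text{for }l\in[F_r,F_r+N].\tag{16}$$

Rounds with $r-r'\le N$ contribute at most $14C_0(N+1)$. If $N<r-r'\le m/(4N)$, the written sites $l'$ satisfy $0<l-l'\le m/2$. By Lemma C.2, these rounds contribute $O(me^{-1/(2\delta)})=o(1)$. Older rounds contribute $O(g^{-1}(1+g)^{-m/(4N)})=o(1)$, by (12). This proves (16), and hence (13).

*Step 5: the counter advances.* We claim that at the $k$th kick, $\Pi_\Sigma c$ is within $(k-1)\varepsilon^2+o(1)$ of a probability vector $\pi$ supported in $[F_r,F_r+3k-2]$. For $k=1$ this follows from (a).

Suppose the claim holds for $k$, and write $\bar c$ for this projected counter. Phase $Q$ does not change the projection, and phase $Q-3$ moves $c$ by at most $\varepsilon^2$, up to $o(1)$. The claim therefore persists if the next kick arrives before any write.

Otherwise, let $\bar l$ be the mean of $\pi$ and put $F'=\lfloor\bar l\rfloor+2$. For $|l-2-\bar l|\le N+2$,

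$$\langle\psi_l,\pi\rangle=\text{const}-(l-2-\bar l)^2,$$

and the left side does not increase farther away. Every site outside $\{F',F'+1\}$ falls short of the maximum by at least $3/4$. By the choice of $\varepsilon$, the shortfall is at least $1/2$ with $\bar c$ in place of $\pi$.

During the write, the part of the score that depends on $l$ is $12/\Theta$ times

$$\Gamma\langle\psi_l,\bar c\rangle-E_l-c_l-[n_l,U]/\sigma_r+o(1).$$

Here $E_l\in[0,7\|\psi\|^2]$ is the effect of the write on the workspace, and $-o(1)\le c_l\le9$. By (16) and the choice of $\Gamma$, only $F'$ and $F'+1$ are written. These sites lie in $[F_r+2,F_r+3k+1]$, as Step 4 requires.

The counter is now within $k\varepsilon^2+o(1)$ of $\pi+\pi'$, with $\pi'\ge0$ supported on these two sites. Projection onto $\Sigma$ is nonexpansive and has the form $c\mapsto(c-\tau)_+$. For $\pi+\pi'$ we have $\tau\ge0$, so the support does not grow. This proves the claim.

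After the final write, the two sites carry weight at least $5-o(1)$, which forces $\tau\ge2-o(1)$. All other entries are at most $1+o(1)$. Thus $\Pi_\Sigma c$ vanishes outside $\{F',F'+1\}$, and we set $F_{r+1}=F'$. Also, $\|c\|\le8+o(1)$ and $\|u\|\le\Gamma+7\|\psi\|+o(1)$. This restores (a) and (c). By the definition of $C_2$, we have $|G_p|\le C_2-1+o(1)$ throughout.

*Step 6: the level grows.* Since $s[f,n_l]=g$, the writes increase $\sigma/\sigma_r$ by between $5g$ and $7C_0g$. The other contributions are:

- $O(s^2)=O(\eta g)$ from the $f$-components of deposits;
- $O(s^2/\mu_0)=O(\delta g)$ from kicks;
- $O(\delta g)$ from removals;
- $O(J^{-2})=o(g)$ from the anchor.

Hence $\sigma/\sigma_r=1+O(g)$ throughout the round, and $\sigma_{r+1}\ge(1+g)\sigma_r$. This confirms (15) and (b). ∎

#### 4) Conclusion

We have $\|U\|\ge\sigma/(s|K|)$ and $\|U^0\|\le2/s$. After $r$ good rounds, which take at most $rW$ draws,

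$$\|U\|\ge\tfrac12\cos\theta\,(1+g)^r\|U^0\|.$$

The first $m$ rounds are good with probability $1-O(J^{-3})$. They then take at most $mW\le J$ draws, and $(1+g)^{2m}\ge e^{\gamma/\delta}$ by (12). Lemma C.1 gives part 1 with $\epsilon'=\epsilon_0/2$.

For arbitrary $r$, some deterministic $k\le rW$ satisfies

$$\mathbb E\|U^k\|^2\ge\frac{\cos^2\theta}{4(rW+1)}\big(1-O(J^{-4})\big)^r(1+g)^{2r}\|U^0\|^2.$$

Since $g\ge1/J$, the right side tends to infinity with $r$. Lemma C.1 gives part 2. ∎

### D. A Cyclic Counterexample

We prove Proposition III.1. Put $m=p/2$ and $\varphi=2\pi/m$. For small $\varepsilon>0$, take the columns $a_0,b_0,\dots,a_{m-1},b_{m-1}$ in this order, where

$$\begin{aligned}a_j&=\big(\sqrt{1-\varepsilon^2}\,(\cos j\varphi,\sin j\varphi),\ \varepsilon,\ 0\big),\\ b_j&=\big(\sqrt{1-5\varepsilon^2}\,(-\sin j\varphi,\cos j\varphi),\ 2\varepsilon,\ \varepsilon\big).\end{aligned}$$

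Let $(x^\star,v^\star)$ have entries $(4,0)$ at every $a_j$ and $(0,1)$ at every $b_j$. Then $r_2:=\gamma A(x^\star-v^\star)=\gamma m\varepsilon(0,0,2,-1)$. Set $\lambda=3\gamma m\varepsilon^2$ and choose $y$ so that

$$r_1:=y-(1-\gamma)Ax^\star-\gamma Av^\star=\gamma m\varepsilon(0,0,3,-6).$$

We have $a_j^\top r_1=b_j^\top r_2=\lambda$, $b_j^\top r_1=0$, and $a_j^\top r_2=2\lambda/3$. Thus (4) holds with strict complementarity.

Near the saddle point, the zero entries stay zero. The errors $u=A(x-x^\star)$ and $w=A(v-v^\star)$ then evolve linearly:

$$u\leftarrow u-\mu a_ja_j^\top\big((1-\gamma)u+\gamma w\big),\qquad w\leftarrow w-\mu\gamma b_jb_j^\top(w-u).$$

Set $\varepsilon=0$ and keep the first two coordinates of $u$ and $w$. Let $B$ be the pair of updates for $j=0$, and let $R$ rotate both planes by $\varphi$. One sweep is $(R^{-1}B)^m$. The determinant formula for a rank-two update gives

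$$\det(I-R^{-1}B)=\det(R-I)\Big[\big(1-\tfrac{\mu(1-\gamma)}2\big)\big(1-\tfrac{\mu\gamma}2\big)-\tfrac{\mu^2\gamma^2}4\cot^2\tfrac\pi m\Big].$$

Here $\det(R-I)>0$. The bracket is negative, because $\cot(\pi/m)\ge p/8$ and $\mu\gamma p>16$. Hence $R^{-1}B$ has a real eigenvalue greater than one.

By continuity, the sweep has an eigenvalue of modulus greater than one for small $\varepsilon>0$. Its eigenvector lies in the range of the identity minus the sweep. Its real and imaginary parts therefore lie in $\operatorname{span}\{a_j\}\times\operatorname{span}\{b_j\}$, and can be produced by perturbing the nonzero entries of $z^\star$. The saddle point is unstable. ∎
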